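\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{times}

\newcommand{\eproof}{\hfill$\Box$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{The fork network for Kolmogorov complexity:\\ a proof by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Romashchenko characterized, with logarithmic precision, the rates at which a fixed number of strings can be encoded separately and decoded jointly. We give a short self-contained proof of this algorithmic version of the Slepian--Wolf theorem. We check by counting that a product of random graphs satisfies Hall's condition on the relevant set of tuples, and then assign the codewords greedily. The proof uses neither Muchnik's theorem, nor extractors, nor symmetry of information.
\end{abstract}

\section{Introduction: Slepian--Wolf coding as a matching problem}

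Slepian and Wolf \cite{SW73} discovered that a sender can profit from side information that only the receiver possesses. For individual strings, with information measured by Kolmogorov complexity \cite{Ko65}, this phenomenon was established by An.\,A.\,Muchnik.

\begin{theorem}[\cite{Mu02}]\label{th-mu}
For any strings $a,b$ of total length $n\ge2$ there is a string $a'$ of length at most $K(a|b)$ such that $K(a'|a)=O(\log n)$ and $K(a|a',b)=O(\log n)$.
\end{theorem}

This theorem has a transparent proof by on-line matching \cite{Sh06,MRS11}. A random bipartite graph gives every string a short list of possible codewords. The receiver enumerates the candidates for $a$. These candidates satisfy Hall's condition: any $s$ of them have at least $s$ codewords altogether. Hence codewords can be handed out greedily, each of them being used only a few times.

We show that the same plan works when there are several senders. The one thing to add is a lemma that carries Hall's condition over to a \emph{product} of graphs. Theorem~\ref{th-mu} itself is not used below.

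\section{Fork networks}

In a fork network each of $k$ senders observes one source and sends a message to a common receiver, who must recover all the sources. For memoryless random sources, Wolf \cite{Wo74} showed that there is essentially one constraint for each group of senders: their total rate must reach the entropy of their sources conditional on the other sources.

\smallskip
\emph{Notation:} In the algorithmic setting the sources are binary strings $a_1,\ldots,a_k$ of total length $n$, and the rates are integers $r_1,\ldots,r_k$. Logarithms are binary, and we assume $n\ge2$, so that $\log n\ge1$. We write $K$ for plain Kolmogorov complexity. For $W\subseteq\{1,\ldots,k\}$ we put
$$a_W=(a_j)_{j\in W},\qquad a_{\neg W}=(a_j)_{j\notin W},\qquad r(W)=\sum_{j\in W}r_j.$$
The empty tuple is identified with the empty string. Constants in $O(\cdot)$ may depend on $k$.
\smallskip

Every party is allowed logarithmic advice. Thus we ask for strings $a'_1,\ldots,a'_k$ with
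$$
\begin{array}{ll}
(1)& |a'_j|\le r_j \mbox{ for all } j,\\
(2)& K(a'_j|a_j)\le C_0\log n \mbox{ for all } j,\\
(3)& K(a_1,\ldots,a_k|a'_1,\ldots,a'_k)<C_0\log n.
\end{array}
\eqno(*)
$$

\begin{theorem}[Romashchenko \cite{Ro16}]\label{th-main}
Let $k\ge1$ be an integer.

\textup{(i) [Necessity]} For every $C_0>0$ there is $C_1=C_1(k,C_0)$ such that, whenever strings satisfying $(*)$ exist,
$$r(W)\ge K(a_W|a_{\neg W})-C_1\log n\quad\mbox{for all nonempty } W.$$

\textup{(ii) [Sufficiency]} For every $C_2>0$ there is $C_0=C_0(k,C_2)$ such that strings satisfying $(*)$ exist whenever
$$r(W)\ge K(a_W|a_{\neg W})+C_2\log n\quad\mbox{for all nonempty } W.$$
\end{theorem}

\begin{example}
Let $a_1$ be a point and $a_2$ a line through it in the plane over a field with $2^m$ elements. By Theorem~\ref{th-main}, it is enough for each sender to transmit $1.5m+O(\log m)$ bits, although each may hold $2m$ bits of information.
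\end{example}

The cases $k=2,3$ are due to Izmailova \cite{Iz04}. The proof in \cite{Ro16} takes as given a stronger form of Muchnik's theorem, with several conditions. It then proves a relativized statement by induction on $k$, and uses the Kolmogorov--Levin theorem (symmetry of information) to re-establish the rate inequalities after each sender is removed.

Later papers replaced the advice by randomized encoding, and obtained polynomial time encoders at the price of a polylogarithmic overhead. Zimand \cite{Zi17} combines graphs derived from extractors with symmetry of information. Bauwens \cite{Ba18} gave the shortest argument known to us. He deduces a one-source bound from extractors and then runs an induction of the same kind as in \cite{Ro16}. Bauwens and Zimand \cite{BZ23} have a combinatorial proof, based on conductors, on-line invertible functions and random tree partitioning.

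Our proof needs only what is immediate from the definition of $K$: for each $v$ there are fewer than $2^m$ objects $u$ with $K(u|v)<m$, and this relation is enumerable. Its only tool is a standard random graph, of the type used for Muchnik's theorem with several conditions (see \cite{Mu02} and \cite[Chapter~12]{SUV17}).

Let $X$ be the set of strings of length at most $n$. Given an integer $r\ge0$, put
$$\ell=r+k+3,\qquad d=n+\ell+2.$$
A \emph{table} assigns to each $x\in X$ a list of $2^kd$ strings of length $\ell$, called the \emph{fingerprints} of $x$; repetitions are allowed. A set $Z\subseteq\{0,1\}^\ell$ \emph{captures} $x$ if at least $d$ entries of this list lie in $Z$.

\begin{lemma}\label{lem-table}
From $k,n,r$ one can compute a table in which every set $Z$ of size at most $2^r$ captures at most $|Z|$ strings.
\end{lemma}

\noindent{\bf Proof:}
Choose all entries uniformly and independently. The empty set captures nothing. A given set of size $s$, where $1\le s\le2^r$, captures a given string with probability at most
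$$\binom{2^kd}{d}\,2^{-(k+3)d}\le(e/8)^d<2^{-d}.$$
So the probability that some set of size $s$ captures some $s$ strings is at most $2^{\ell s}\,2^{(n+1)s}\,2^{-ds}=2^{-s}$. The sum of these bounds over $1\le s\le 2^r$ is less than $1$. Hence a suitable table exists, and exhaustive search finds one. \eproof

\section{Proof of Theorem~\ref{th-main}}

Fix an integer $c=c(k)$ such that $K(a_W|a_{\neg W})<2n+c$ for all tuples of total length $n$ and all $W$.

\medskip\noindent
{\bf Proof of necessity:} This is the usual argument. Assume $(*)$. We may suppose that $r(W)<2n+c$, since otherwise there is nothing to prove. To compute $a_W$ from $a_{\neg W}$ it is enough to have the strings $a'_j$ for $j\in W$, the programs from (2) for $j\notin W$, and the program from (3). Together with their lengths, these take at most $r(W)+C_1\log n$ bits, where $C_1$ depends only on $k$ and $C_0$. \eproof

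\medskip\noindent
{\bf Proof of sufficiency:} We use only that $r(W)>K(a_W|a_{\neg W})$ for all nonempty $W$. In particular, all $r_j$ are positive. Replacing each $r_j$ by $\min\{r_j,2n+c\}$ preserves these inequalities, so we may assume that $r_j=O(n)$. The tuple $a=(a_1,\ldots,a_k)$ belongs to the set of candidates
$$S=\{x\in X^k:\ K(x_W|x_{\neg W})<r(W)\mbox{ for all nonempty }W\}.$$
Give sender $j$ the table of Lemma~\ref{lem-table} for $r=r_j$, and denote its parameters by $\ell_j$ and $d_j$. A \emph{code} of $x\in X^k$ is any tuple $(y_1,\ldots,y_k)$ in which each $y_j$ is a fingerprint of $x_j$ in table $j$. The next lemma is Hall's condition for candidates and their codes.

\begin{lemma}\label{lem-hall}
For every $Y\subseteq\{0,1\}^{\ell_1}\times\cdots\times\{0,1\}^{\ell_k}$, at most $|Y|$ tuples of $S$ have all their codes in $Y$.
\end{lemma}

\noindent{\bf Proof:}
A \emph{pattern} is a $k$-tuple whose entries are strings or stars. It \emph{covers} the tuples obtained by substituting arbitrary strings for its stars. Its \emph{weight} is $2^{r(W)}$, where $W$ is the set of starred positions. The number of tuples $x\in S$ covered by a pattern is at most its weight. This is clear for $W=\emptyset$; otherwise the pattern fixes $x_{\neg W}$, and $K(x_W|x_{\neg W})<r(W)$. So it suffices to cover the tuples in question by patterns of total weight at most $|Y|$.

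We start with $Y$ itself, a set of patterns of weight $1$, and rewrite positions $j=1,\ldots,k$ in turn. At step $j$ we split the current patterns into \emph{lines}: two patterns are in the same line if they agree outside position $j$. In each line we keep the common entries and change the set $Z\subseteq\{0,1\}^{\ell_j}$ of $j$th entries as follows:
\begin{itemize}
\item if $|Z|>2^{r_j}$, replace $Z$ by a single star;
\item if $|Z|\le2^{r_j}$, replace $Z$ by the set of strings that it captures in table $j$.
\end{itemize}
The total weight does not grow. Indeed, $|Z|$ patterns of the same weight $w$ become either one pattern of weight $2^{r_j}w<|Z|w$, or, by Lemma~\ref{lem-table}, at most $|Z|$ patterns of weight $w$.

Let $x$ have all its codes in $Y$. We claim that after $j$ steps the tuple
$$(x_1,\ldots,x_j,y_{j+1},\ldots,y_k)$$
is covered for every code $y$ of $x$. For $j=0$ this is our assumption. To pass from $j-1$ to $j$, fix $y$. For each of the $2^kd_j$ entries $z$ in the list of $x_j$, choose a pattern that covers $(x_1,\ldots,x_{j-1},z,y_{j+1},\ldots,y_k)$ before step $j$. The $j$th entry of this pattern is $z$, and its line is determined by the positions of its stars. So at most $2^k$ lines occur, and one of them occurs at least $d_j$ times. The set $Z$ of this line captures $x_j$. After step $j$ the line therefore contains a pattern with $x_j$ or a star in position $j$, which proves the claim. For $j=k$ the claim says that $x$ is covered. \eproof

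\medskip
We finish with the greedy matching of \cite[Section~2.3]{MRS11}. Given $n,r_1,\ldots,r_k$, enumerate $S$ without repetitions. When a tuple $x$ appears, give it an unused \emph{label} $(y,t)$, where $y$ is a code of $x$ and the integer $t\ge0$, the \emph{level} of $x$, is as small as possible. Break ties lexicographically.

Let $N_t$ be the number of tuples of level at least $t$, and let $Y_t$ be the set of all $y$ such that the label $(y,t)$ is ever used. A tuple of level greater than $t$ has all its codes in $Y_t$. By Lemma~\ref{lem-hall},
$$N_{t+1}\le|Y_t|=N_t-N_{t+1},$$
that is, $N_{t+1}\le N_t/2$. Since $N_0=|S|<2^{k(n+1)}$, all levels are less than $k(n+1)$.

Let $(y,t)$ be the label of $a$, and let $a'_j$ consist of the first $r_j$ bits of $y_j$. Then (1) holds. To compute $a'_j$ from $a_j$ we need $n$, $r_j$ and the position of $y_j$ in the list of $a_j$. These three numbers are $O(n)$. Writing them in binary in fields of equal width, we get
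$$K(a'_j|a_j)\le3\log n+O(1).$$
To compute $a$ from $a'_1,\ldots,a'_k$ we need $n$, $t$ and the $k(k+3)$ deleted bits of $y$. Indeed, we know $r_j=|a'_j|$, so we can run the labelling until $(y,t)$ is used, and output the tuple that receives it. Hence
$$K(a_1,\ldots,a_k|a'_1,\ldots,a'_k)\le2\log n+O(1).$$
As $\log n\ge1$, conditions (2) and (3) hold with a constant $C_0$ that depends only on $k$. \eproof

\medskip\noindent
\textbf{Remark:} The new ingredient is Lemma~\ref{lem-hall}. It uses only the bounds on the sizes of the slices of $S$, a point of view found also in \cite{BZ23} and in the classical random binning argument. Rewriting a set one coordinate at a time is reminiscent of shifting in extremal set theory.

\section{Conclusion}

In this proof the passage from one sender to $k$ senders takes place inside an exact counting inequality, so no logarithmic errors accumulate. As a result, we get slightly more than Theorem~\ref{th-main}(ii). The strict inequalities $r(W)>K(a_W|a_{\neg W})$ suffice, with $3\log n+O(1)$ bits of advice for each sender and $2\log n+O(1)$ for the receiver, and only the additive constants depend on $k$. On the other hand, our tables are found by exhaustive search and our parties do need advice. For efficient encoding without advice one should turn to \cite{Zi17,Ba18,BZ23}.

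\end{document}
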